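# The Exact Time and Memory Cost of Counterfactually Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactually fair (CF) policy treats an individual as it would have treated them in any other sensitive group. Wang et al. (2025) reduce the search for an optimal CF policy to a Markov decision process that records the individual's state in all $K$ groups. With $N$ states per group, this process has $N^K$ states. We determine how far the reduction can be compressed.

Suppose we ask for a fraction $\rho$ of the optimal CF value and tolerate unfairness $\eta$ in total variation. We give an algorithm whose running time has exponent
$$k^*=\max\{1,\lceil K\rho-(K-1)\eta\rceil\}$$
in $N$. Under the strong exponential time hypothesis, this exponent is optimal for every $K$, $\rho$ and $\eta$. With uniform noise, each group alone faces a contextual bandit, yet the optimal exponent is still $k^*-1$. Without any complexity assumption, we find the exact trade-off between value, unfairness and the memory of the deployed policy. We also show that no deterministic polynomial-time algorithm approximates the optimal CF value within a factor $K^{1-\delta}$, for any $\delta>0$.

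## 1 Introduction

Reinforcement learning (RL) is used to allocate treatments over time, and the allocation should not depend on attributes such as sex or ethnicity. Counterfactual fairness (Kusner et al., 2017) makes this precise by comparing an individual with their own counterpart in another group. Wang et al. (2025) extend the definition to RL. They show that an optimal CF policy can be taken to be stationary in an *augmented state*, the list of the individual's states in all $K$ counterfactual worlds. Their method estimates this list, passes it to a standard RL algorithm, and stores it during deployment. Zhang et al. (2026) use the same augmented state under a more general noise model.

The augmented state grows quickly. Wang et al. study four binary attributes one at a time, and protecting all four jointly gives $K=16$. Consider three approaches when each group has $N$ states.

1. *Ignore fairness.* Solve $K$ separate problems with $N$ states each.
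2. *Use a reference group.* Treat everyone as would be optimal had they belonged to one fixed group. This is exactly fair and equally cheap, but the best choice of group guarantees only $1/K$ of the optimal CF value.
3. *Use the augmented state.* This is exactly fair and optimal, but there are $N^K$ states.

The augmented process is highly structured. Its coordinates share one noise sequence, they do not interact, and its reward is a sum over coordinates. One might therefore hope to get most of the value of the third approach at nearly the cost of the second. We show that this is impossible in general, and we identify the best possible compromise.

**Contributions.** (i) We give a planner that follows a random subset of the worlds and attains the exponent $k^*$ (Theorem 1). (ii) We prove a matching lower bound under the strong exponential time hypothesis, already for horizons of order $\log N$ (Theorem 2). We also find the exact exponent under uniform noise, where actions have no effect on the law of any group's states (Theorem 3). (iii) When $K$ is part of the input, we prove unconditionally that the reference-group guarantee is essentially the best available in polynomial time (Theorem 4). (iv) We find the exact memory requirement, which shows that the buffer of Wang et al. cannot be shortened (Theorem 5). We also show that the feature dimension in their regret bound must sometimes be exponential in $K$ (Proposition 2).

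**Related work.** Statistical lower bounds for counterfactual fairness are known in regression (Generali Lince et al., 2026) and in bandits (Huh et al., 2026). Jabbari et al. (2017) prove exponential exploration bounds for a different notion of fairness in RL. Hardness is also known for counterfactually optimal action sequences (Tsirtsis and Gomez-Rodriguez, 2023), multi-model decision processes (Steimle et al., 2021) and succinctly described ones (Littman, 1997). We know of no earlier time or memory lower bound for CF policies in RL.

The closest results concern finite automata. Without noise, a CF policy is a random word fed to $K$ automata. Deciding whether they all accept a common word is PSPACE-complete (Kozen, 1977). For fixed $K$, the exponent $K$ is conditionally optimal (Wehar, 2016, 2025; de Oliveira Oliveira and Wehar, 2020). This essentially gives the endpoint $k^*=K$ of Theorem 2. Condon et al. (1995) show that the largest number of automata with a common word is PSPACE-hard to approximate within some polynomial factor. Our construction gives the optimal exponent at every approximation ratio and every unfairness level.

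Several tools are borrowed. The reduction stores a tape by the information dispersal scheme of Rabin (1989), which is a Reed–Solomon code. Codes were used to create gaps in fine-grained reductions by Abboud et al. (2017) and Karthik and Navon (2021). Our way of drawing subsets is the subset selection mechanism of local privacy (see Ye and Barg, 2018).

**Paper organization.** Section 2 gives the model, and Section 3 defines approximate fairness. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 discusses their scope. Proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Contextual Markov decision process

The sensitive attribute $Z$ takes the value $z\in[K]=\{1,\dots,K\}$ with probability $p_z>0$, where $K\ge2$. The action set $\mathcal A$ is finite. The state space $\mathcal S$ consists of $N$ points of an abelian group and is closed under the transitions
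$$S_0=\mu_0(Z)+U_0,\qquad S_{t+1}=\mu(S_t,A_t,Z)+U_{t+1}. \tag{1}$$
The noises $U_t$ are i.i.d. with law $\nu$ and independent of $Z$. The reward is $R_t=r(S_t,A_t,Z)\in[0,1]$. This is a finite version of the stationary contextual Markov decision process (CMDP) with additive noise in Wang et al. (2025). We omit reward noise.

A policy $\pi$ may be randomized and may depend on $Z$ and the whole history. For a discount factor $\gamma\in(0,1)$, put $H=1/(1-\gamma)$ and
$$J_z(\pi)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tR_t\ \Big|\ Z=z\Big],\qquad J(\pi)=\sum_zp_zJ_z(\pi)\in[0,1].$$

The history determines the past noises through (1). The counterfactual state $S_t^w$ and history $h_t^w$ are obtained by running (1) with $Z=w$, the same noises and the same past actions.

### 2.2 Complexity assumption

Theorems 2 and 3 use the strong exponential time hypothesis (SETH) for randomized algorithms. The form below follows from the usual one by the sparsification lemma (Impagliazzo et al., 2001).

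**Assumption 1 (SETH).** For every $\delta>0$ there is a constant $C$ such that no bounded-error randomized algorithm decides, in time $O(2^{(1-\delta)n})$, the satisfiability of CNF formulas with $n$ variables and at most $Cn$ literal occurrences.

## 3 Approximate Counterfactual Fairness in RL

Let $\mathbb P_z$ be the joint law of the noises and actions $(U_t,A_t)_{t\ge0}$ under $\pi$ when $Z=z$. Write $\mathbb E_z$ for its expectation and TV for total variation distance.

**Definition 1 (Unfairness).** The unfairness of $\pi$ is $\operatorname{Unf}(\pi)=\max_{z,z'}\operatorname{TV}(\mathbb P_z,\mathbb P_{z'})$. The optimal CF value is $J^*=\sup\{J(\pi):\operatorname{Unf}(\pi)=0\}$.

Under $\mathbb P_z$, the law of $A_t$ given the noises so far and the past actions is $\pi_t(\cdot\mid h_t^z)$. So $\operatorname{Unf}(\pi)=0$ exactly when Definition 3 of Wang et al. holds at every history of positive probability. Our lower bounds use fairness only through the inequality
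$$\sum_z\mathbb P_z(F_z)\le\sum_z\mathbb P_1(F_z)+(K-1)\operatorname{Unf}(\pi), \tag{2}$$
which holds for any events $F_1,\dots,F_K$ determined by the noises and actions.

Wang et al. report a time average of disagreements between worlds. On trajectories generated by the policy itself, with optimally coupled actions, its population version is
$$\operatorname{CF}_T(\pi)=\max_{z,z'}\frac1T\sum_{t<T}\mathbb E_z\operatorname{TV}\big(\pi_t(\cdot\mid h_t^z),\pi_t(\cdot\mid h_t^{z'})\big).$$

**Proposition 1 (Time-averaged unfairness).**

(a) The restrictions of $\mathbb P_z$ and $\mathbb P_{z'}$ to the first $T$ steps are within $T\cdot\operatorname{CF}_T(\pi)$ in total variation.

(b) For every deterministic policy $\pi$ there is a deterministic policy $\pi'$ with the same laws $\mathbb P_1,\dots,\mathbb P_K$ such that $\operatorname{CF}_T(\pi')\le(1+\log_2K)/T$ for all $T$.

Part (b) explains why we do not average over time. It applies to the optimal unconstrained policy, however discriminatory that policy is. Past actions are held fixed across worlds, so they reveal the true group and the other worlds can imitate it. A small time average therefore limits how differently groups are treated only on the scale $1/T$.

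**Definition 2 (Planner).** Fix $K$, $\rho\in(0,1]$ and $\eta\in[0,1]$. A *$(\rho,\eta)$-planner* is a randomized algorithm with the following inputs: random access to the tables $p,\mu_0,\mu,r$, a sampler for $\nu$, and numbers $\gamma,\varepsilon\in(0,1)$. After preprocessing, it chooses actions online. The resulting policy, including the planner's coins, must satisfy
$$\operatorname{Unf}(\pi)\le\eta,\qquad J(\pi)\ge\rho J^*-\varepsilon.$$
The planner has *exponent* $c\ge0$ if the preprocessing and each decision take $N^c\operatorname{poly}(|\mathcal A|,H,1/\varepsilon,\log N)$ word operations.

## 4 Fair Planning with a Subset of Worlds

For a nonempty set $G\subseteq[K]$, the *$G$-process* is the Markov decision process with state $(S_t^w)_{w\in G}$ and reward $\sum_{w\in G}p_w\,r(S_t^w,A_t,w)$. Taking $G=[K]$ gives the augmented process of Wang et al.

**Algorithm 1 (Subset planning).** The parameters are $k\in[K]$ and $\eta\in[0,1]$.

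1. For each $G$ of size $k$, compute a near-optimal stationary policy $\pi_G$ of the $G$-process.
2. Set $\lambda=\min\{1,\eta(K-1)/(K-k)\}$, or $\lambda=0$ if $k=K$.
3. For an individual in group $z$, draw one set $G$ of size $k$. With probability $\lambda$, draw it uniformly among the sets containing $z$. Otherwise draw it uniformly among all sets of size $k$.
4. At each time, recover $U_t$ from (1), update $(S_t^w)_{w\in G}$, and act by $\pi_G$.

**Theorem 1 (Upper bound).** Algorithm 1 is a $(\rho,\eta)$-planner with exponent $k$, for
$$\rho=\min\Big\{1,\frac{k+(K-1)\eta}{K}\Big\}.$$
If $\mathcal S$ is a group and $\nu$ is uniform on it, the algorithm can be implemented with exponent $k-1$.

Each additional world buys $1/K$ of the optimal value and costs a factor $N$ in time. The number of worlds needed for a target $(\rho,\eta)$ is
$$k^*=\max\{1,\lceil K\rho-(K-1)\eta\rceil\}.$$

## 5 Lower Bounds

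### 5.1 Running time

**Theorem 2 (Optimal exponent).** Assume SETH. For every $K\ge2$, $\rho\in(0,1]$, $\eta\in[0,1]$ and $c<k^*$, no $(\rho,\eta)$-planner has exponent $c$. This holds even for instances with equal group probabilities, integer states, noise uniform on $\{0,1\}$, at most $2K$ actions, $H=O(\log N)$ and a constant $\varepsilon$.

Thus Algorithm 1 has the best exponent among all algorithms, whether or not they form counterfactual states. For $K=16$, reaching 90% of the optimal CF value with exact fairness requires exponent 15. Allowing unfairness 0.1 lowers it only to 13.

The proof spreads the memory of one computation over the $K$ worlds, so that any $k^*$ of them determine it. The actions must announce what is stored. A truthful announcement suits every group, while a false one suits at most $k^*-1$ groups. A policy that serves $k^*$ groups at once must therefore steer a computation with about $N^{k^*}$ configurations.

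One might suspect that the difficulty comes from slow mixing within each group. The next theorem rules this out.

**Theorem 3 (Uniform noise).** Assume SETH, and restrict to CMDPs in which $\mathcal S$ is a finite abelian group and $\nu$ is uniform on it. For every $K$, $\rho$ and $\eta$, the smallest exponent of a $(\rho,\eta)$-planner is $k^*-1$.

In this class the states of each group are i.i.d. uniform, whatever actions are taken. The unconstrained optimum maximizes the immediate reward and needs no planning. Actions do affect the *differences* between counterfactual states, and those differences decide which groups a later action can serve together. The entire planning problem is created by fairness.

The next result needs no complexity assumption.

**Theorem 4 (Many groups).** Fix $\delta\in(0,1)$, and let $K$ be part of the input. Distinguishing $J^*\ge1/2$ from $J^*\le K^{\delta-1}$ is EXP-hard when $H$ is written in binary, and PSPACE-hard when $H$ is written in unary. Hence, for binary $H$ and any $\delta\in(0,1)$, no deterministic polynomial-time algorithm always returns a number in $[K^{\delta-1}J^*,J^*]$.

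In contrast, the best reference group gives a number in $[J^*/K,J^*]$ by solving $K$ linear programs.

### 5.2 Memory at deployment

A policy *uses $B$ bits* if it keeps a register $M_t\in\{0,1\}^B$ and acts by
$$(A_t,M_t)=\Phi_t(Z,M_{t-1},S_{t-1},A_{t-1},S_t,\xi).$$
The maps $\Phi_t$ are arbitrary, $\xi$ is an independent random seed of unlimited length, and quantities indexed by $-1$ are constants. Computation is free in this model. Define $\rho_{K-1}(\eta)=1$ and
$$\rho_m(\eta)=\min\Big\{1,\ \frac mK+\eta\,\frac{(K-1)(K-m)}{K(K-1-m)}\Big\},\qquad m=0,\dots,K-2.$$

**Theorem 5 (Optimal memory).** Fix $K\ge2$ and $\eta\in[0,1]$.

(a) For each $m\le K-1$, every CMDP has a policy that uses $m\lceil\log_2N\rceil$ bits and satisfies $\operatorname{Unf}(\pi)\le\eta$ and $J(\pi)\ge\rho_m(\eta)J^*$.

(b) There is a sequence of CMDPs with $N\to\infty$ and $J^*\to1$ with the following property. For each $m\le K-2$ and $\delta>0$, every policy with $\operatorname{Unf}(\pi)\le\eta$ that uses at most $(m+1-\delta)\log_2N$ bits has $J(\pi)\le\rho_m(\eta)+o(1)$.

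The guaranteed value is therefore a step function of memory: room for a fraction of another state adds nothing. An exactly fair policy that guarantees more than $1-2/K$ of the optimum needs $(K-1-o(1))\log_2N$ bits. This is the space needed to store all $K-1$ counterfactual states, as Wang et al. do.

### 5.3 Feature dimension

The regret bound of Wang et al. (their Theorem 3) assumes a class $\{w^\top\phi:w\in\mathbb R^d,\ \|w\|\le\mathcal B\}$ that is closed under the Bellman optimality operator of the augmented process. For a single group, $d=N|\mathcal A|$ features span all functions.

**Proposition 2.** Fix $K$. For all large $N$ there is a CMDP with $N$ states and two actions in which, for every $\gamma$, any such class has $d\ge(N/2)^K$.

Their bound contains a term of order at least $d/\sqrt n$, where $n$ is the sample size. On this example it is uninformative until $n$ is of order $(N/2)^{2K}$.

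## 6 Discussion

We have shown that the augmented state of Wang et al. cannot be compressed in general. In the worst case, the best way to save time or memory is to discard whole worlds at random.

**Learning from data.** Our lower bounds give the algorithm the true model, so more data do not help. In the instances of Theorem 2, the noise is the parity of the state. One initial state per group and one transition per triple $(s,a,z)$ therefore reveal the model. For $k^*\ge2$ the reduction has time to write out this dataset, so the bound also applies to offline learners with full coverage.

**The time-averaged metric.** In Theorems 2 and 5(b), all rewards are determined by the first $T=O(\log N)$ steps. By Proposition 1(a), both bounds also hold under the constraint $\operatorname{CF}_T(\pi)\le\eta/T$. By Proposition 1(b), solving the groups separately suffices once the tolerance reaches $(1+\log_2K)/T$. We have not determined the exponent for this metric throughout that range.

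**Limitations.** The exact time exponents depend on SETH, and all bounds are worst-case. Theorem 3 uses modular addition, whereas the other lower bounds use real addition. We make no claim about linear or other smooth low-dimensional dynamics, where compression may be possible.

# Supplementary Materials

## A Proof of Proposition 1

(a) Run worlds $z$ and $z'$ on the same noises, and couple their actions optimally until they first differ. The first difference occurs at time $t$ with probability at most $\mathbb E_z\operatorname{TV}(\pi_t(\cdot\mid h_t^z),\pi_t(\cdot\mid h_t^{z'}))$. Sum over $t<T$.

(b) We use the halving algorithm (see Littlestone, 1988). Let
$$D_t=\{w:\pi_s(h_s^w)=A_s\text{ for all }s<t\}.$$
This set depends only on the noises and past actions, so every world can compute it. In world $z$, let $\pi'$ play $\pi_t(h_t^z)$ if $z\in D_t$. Otherwise let it play a most frequent action among $\pi_t(h_t^w)$, $w\in D_t$, or a fixed action if $D_t$ is empty.

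If the true group is $z$, then $z\in D_t$ for all $t$ by induction, so $\mathbb P_z$ is unchanged. Any other world $z'$ stays in $D_t$ until its first disagreement with the true action, and then leaves. At each later disagreement, the true action differs from a most frequent one, so $|D_{t+1}|\le|D_t|/2$. Since $z\in D_t$, there are at most $1+\log_2K$ disagreements. ∎

## B Proof of Theorem 1

Write $p(G)=\sum_{w\in G}p_w$. Suppose for now that the expected value of each $\pi_G$ is within $\varepsilon p(G)$ of the optimum of the $G$-process.

**Value.** Let $\operatorname{Unf}(\pi)=0$. Under the common law $\mathbb P_1=\dots=\mathbb P_K$, the actions are a nonanticipating control of the $G$-process, with value $\sum_{z\in G}p_zJ_z(\pi)$. Hence, averaging over the planner's coins,
$$\sum_{z\in G}p_zJ_z(\pi_G)\ge\sum_{z\in G}p_z\big(J_z(\pi)-\varepsilon\big).$$
Summing over $G$ and taking the supremum over $\pi$ gives
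$$\sum_{|G|=k}\ \sum_{z\in G}p_zJ_z(\pi_G)\ge\binom{K-1}{k-1}(J^*-\varepsilon). \tag{B.1}$$

By (B.1), drawing $G$ uniformly among the sets containing the individual's group gives value at least $J^*-\varepsilon$. Rewards are nonnegative, so drawing $G$ uniformly among all sets gives at least $(k/K)(J^*-\varepsilon)$. Finally, $\lambda+(1-\lambda)k/K=\rho$.

**Fairness.** Given $G$ and the coins of step 1, the actions are a function of the noises alone. So $\operatorname{TV}(\mathbb P_z,\mathbb P_{z'})$ is at most the distance between the two laws of $G$. That distance is $\lambda(K-k)/(K-1)\le\eta$.

**Time.** We use value iteration with sampled noise. Let $\mu_G$ apply $\mu$ in each coordinate. Let $r_G$ be the reward of the $G$-process multiplied by $(1-\gamma)/p(G)$. For $V:\mathcal S^G\to\mathbb R$ and $x\in\mathcal S^G$, one could iterate the usual Bellman operator, but it is more convenient to index values by the state before noise is added.

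Let $\mathcal Y$ be the set of vectors $y$ with $y+u\mathbf 1\in\mathcal S^G$ for all $u$ in the support of $\nu$. Then $|\mathcal Y|\le N^k$. For $V:\mathcal Y\to\mathbb R$ define
$$(\mathcal TV)(y)=\mathbb E\max_a\big\{r_G(y+U\mathbf 1,a)+\gamma V(\mu_G(y+U\mathbf 1,a))\big\}.$$
This is a $\gamma$-contraction with a fixed point $V^*$ taking values in $[0,1]$. The optimal action value is $Q^*(x,a)=r_G(x,a)+\gamma V^*(\mu_G(x,a))$. Only the entries of $V$ on the range of $\mu_G$ need to be stored.

Let $\widehat{\mathcal T}$ replace the expectation by an average over $n_0$ fixed independent draws from $\nu$. Hoeffding's maximal inequality gives
$$\mathbb E\|\widehat{\mathcal T}V^*-V^*\|_\infty\le\sqrt{\log(2N^k)/(2n_0)}.$$
The operator $\widehat{\mathcal T}$ is also a $\gamma$-contraction, so
$$\|\widehat{\mathcal T}^I0-V^*\|_\infty\le\gamma^I+H\|\widehat{\mathcal T}V^*-V^*\|_\infty.$$
A policy that is greedy for $Q$ loses at most $2H\|Q-Q^*\|_\infty$ (Singh and Yee, 1994). Taking $n_0=\lceil8H^4\varepsilon^{-2}\log(2N^k)\rceil$ and $I=\lceil H\log(4H/\varepsilon)\rceil$ makes the expected loss at most $\varepsilon$, or $\varepsilon p(G)$ before rescaling. The cost is $O(kN^k|\mathcal A|n_0I)$ operations per set, and $O(\log(H/\varepsilon))$ bits of precision suffice after adjusting constants.

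If $\nu$ is uniform on the group $\mathcal S$, then $V^*(y+v\mathbf 1)=V^*(y)$ for every $v\in\mathcal S$. Store values only at the $N^{k-1}$ vectors with first coordinate zero, and shift each argument of $V$ to that form. The same analysis applies. ∎

## C Proof of Theorem 2

### C.1 Dispersing a computation over the groups

Let $q$ be the least power of two exceeding $K$, so $q\le2K$. Fix distinct nonzero elements $\alpha_1,\dots,\alpha_K$ of the field $\mathbb F_q$.

A *verifier* has a finite set $\mathcal C$ of control states and a tape of cells over $\mathbb F_q$, initially zero. The set $\mathcal C$ contains a start state $c_0$ and two halting states, acc and rej. Each control state points to one cell. A round has three steps:

1. A fair coin $u$ is tossed in public.
2. A prover sends a symbol $b\in\mathbb F_q$.
3. The control state $c$ and the content $y$ of its cell are replaced by $(c',y')=\Delta(c,y,u,b)$.

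In a halting state nothing changes. We require every run to halt within $\tau$ rounds. Let val be the largest acceptance probability over all provers.

**Lemma C.1.** Let $1\le k\le K$, take a verifier with $k\ell$ cells, and put $T=(k+1)\tau$. There is a CMDP with equal group probabilities, $q$ actions, noise uniform on $\{0,1\}$, and
$$N=2(k+1)|\mathcal C|q^{\ell+2}$$
integer states, in which the first $T$ noises and actions induce a run of the verifier. Let $E$ be the event that this run accepts. Then:

(i) $J^*\ge\gamma^T\operatorname{val}$.

(ii) Every policy has $\mathbb P_z(E)\le\operatorname{val}$ for all $z$, and
$$J(\pi)\le\frac{k-1+(K-1)\operatorname{Unf}(\pi)}{K}+\mathbb P_1(E).$$
If $k=1$, then also $J(\pi)\le\max_z\mathbb P_z(E)$.

Given $\Delta$, each table entry of the CMDP is computable in time polynomial in $K$, $\ell$ and $|\mathcal C|$.

*Proof.* Index the cells by $(j,i)\in[\ell]\times\{0,\dots,k-1\}$, and let $c$ point to cell $(j(c),i(c))$. Regard row $j$ of the tape as the coefficients of a polynomial $f_j$ of degree less than $k$. Group $z$ will store only the values $f_j(\alpha_z)$.

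**Construction.** Label the tuples
$$(c,x,\sigma,e,y)\in\mathcal C\times\mathbb F_q^\ell\times\{0,\dots,k\}\times\mathbb F_q\times\mathbb F_q$$
by consecutive even integers. The maps $\mu_0$ and $\mu$ output such labels. A state is then a tuple together with a parity bit $u$, which equals the current noise. All groups start from $(c_0,0,0,0,0)$. The action set is $\mathbb F_q$, and the reward is $\mathbf 1\{c=\mathrm{acc}\}$.

A tuple with a halting $c$ never changes. Otherwise, group $z$ responds to action $a$ as follows.

- *Announcement step, $\sigma<k$.* Add $a\alpha_z^\sigma$ to $e$. If $\sigma=i(c)$, set $y=a$. Increase $\sigma$ by one.
- *Verifier step, $\sigma=k$.* If $e\ne x_{j(c)}$, set $c=\mathrm{rej}$. Otherwise compute $(c',y')=\Delta(c,y,u,a)$, add $(y'-y)\alpha_z^{i(c)}$ to $x_{j(c)}$, set $c=c'$, and reset $\sigma,e,y$ to zero.

Time thus splits into rounds of $k+1$ steps. The *induced run* is the run of the verifier whose coin and prover symbol in each round are the noise and action at that round's last step. The first $k$ actions of a round are the coefficients of an announced polynomial $\tilde f$. Call the round *truthful* if the induced run has already halted or if $\tilde f=f_{j(c)}$, where the tape and $c$ are those of the induced run.

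**Invariant.** Suppose all rounds so far were truthful. Then at the start of the next round, every group $z$ has the control state of the induced run, and $x_j=f_j(\alpha_z)$ for all $j$.

This holds initially. In a truthful round before halting, $e$ ends at $f_{j(c)}(\alpha_z)=x_{j(c)}$, so the check passes. Also $y$ is the true content of the current cell. Rewriting that cell adds $(y'-y)X^{i(c)}$ to $f_{j(c)}$, which matches the update of $x_{j(c)}$.

**Proof of (i).** Announce truthfully and follow an optimal prover. These actions depend only on the noises, so the policy is exactly fair. With probability val, all groups are in acc from time $T$ on.

**Proof of (ii).** In any world, the policy acts as a randomized prover in the induced run. Hence $\mathbb P_z(E)\le\operatorname{val}$.

Let $W_t=\{w:r(S_t^w,A_t,w)=1\}$, which is determined by the noises and actions. We claim that
$$|W_t|\le k-1\quad\text{for all }t,\text{ outside }E. \tag{C.1}$$
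Outside $E$, the invariant shows that no group reaches acc while the rounds are truthful. In the first untruthful round, group $z$ passes the check only if $\alpha_z$ is a root of $\tilde f-f_{j(c)}$. This polynomial is nonzero and has degree less than $k$. So at most $k-1$ groups pass, and the others stay in rej forever. This proves (C.1).

By (2) and (C.1),
$$\sum_z\mathbb P_z(z\in W_t)\le\mathbb E_1|W_t|+(K-1)\operatorname{Unf}(\pi)\le k-1+K\,\mathbb P_1(E)+(K-1)\operatorname{Unf}(\pi).$$
Multiply by $(1-\gamma)\gamma^t/K$ and sum over $t$. If $k=1$, then (C.1) says that no reward is paid outside $E$, which gives the last claim of (ii). ∎

### C.2 Reduction from satisfiability

Put $k=k^*$ and suppose that a $(\rho,\eta)$-planner has exponent $c<k$. Choose $0<\delta<1-c/k$ and take $C$ from Assumption 1. Consider a formula with $n$ variables and at most $Cn$ literal occurrences.

Let $\ell=\lceil n/(k\log_2q)\rceil$, so that $k\ell$ cells hold an assignment. The verifier ignores its coins. It first copies prover symbols into all cells. It then spends one round on each literal occurrence, remembering its position in the formula and whether the current clause is already satisfied. It accepts exactly when all clauses are satisfied.

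We have $|\mathcal C|,\tau=O(n)$. Moreover $\operatorname{val}=1$ if the formula is satisfiable, and $E$ is impossible otherwise. Lemma C.1 gives a CMDP with $2^{n/k}\le N=O(n2^{n/k})$.

If $k\ge2$, put $g=\rho-(k-1+(K-1)\eta)/K$. If $k=1$, put $g=\rho$. In both cases $g>0$ by the definition of $k^*$. Set $\varepsilon=g/4$ and $H=\lceil4T/g\rceil=O(\log N)$.

If the formula is satisfiable, then $J^*\ge\gamma^T\ge1-g/4$. The planner's policy therefore has $J(\pi)\ge\rho-g/2$. Lemma C.1(ii) now gives $\mathbb P_z(E)\ge g/2$ for some $z$.

In each of the $K$ worlds, run the planner from scratch for $T$ steps, repeating $\lceil4/g\rceil$ times. Compute table entries on demand. Answer "satisfiable" if $E$ ever occurs. This never errs on an unsatisfiable formula, and it errs with probability at most $e^{-2}$ on a satisfiable one. The running time is
$$N^c\operatorname{poly}(n)=2^{cn/k}\operatorname{poly}(n)=O(2^{(1-\delta)n}),$$
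contradicting SETH. ∎

## D Proof of Theorem 3

The upper bound is in Theorem 1, so assume $k=k^*\ge2$. We modify the construction to survive arbitrary noise. Adding the same noise to $f_j(\alpha_z)$ in every group changes only the constant term of $f_j$, so we keep the tape in the other $k-1$ coefficients.

**Construction.** Take the verifier of Section C.2 with cells $(j,i)\in[\ell]\times\{1,\dots,k-1\}$, where $\ell=\lceil n/((k-1)\log_2q)\rceil$. Drop the coin from $\Delta$. Identify $\mathcal C$ with a subset of $\mathbb F_q^v$, where $v=\lceil\log_q|\mathcal C|\rceil$. States are
$$(s',s'',x)\in\mathcal S=\mathbb F_q\times\mathbb F_q^v\times\mathbb F_q^\ell,$$
so $N=O(n2^{n/(k-1)})$. Write $U_t'$ and $U_t''$ for the first two components of the noise.

An action is a tuple $(m',m'',\tilde c,\tilde f,b)$. Here $m',b\in\mathbb F_q$, $m''\in\mathbb F_q^v$, $\tilde c\in\mathcal C$, and $\tilde f$ is a polynomial of degree less than $k$. Thus $|\mathcal A|=O(n^2)$. Group $z$ *passes* if
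$$s'=m',\qquad s''=m''+\alpha_z\tilde c,\qquad x_{j(\tilde c)}=\tilde f(\alpha_z).$$
Its reward is 1 if it passes and $\tilde c=\mathrm{acc}$, and 0 otherwise. Groups are equally likely, and $\mu_0(z)=(0,\alpha_zc_0,0)$. The transitions are as follows.

- If group $z$ fails, then $\mu=(\alpha_z,0,0)$.
- If it passes, let $y$ be coefficient $i(\tilde c)$ of $\tilde f$, and let $(c',y')=\Delta(\tilde c,y,b)$. Then $\mu=(0,\alpha_zc',x')$, where $x'$ is $x$ with $(y'-y)\alpha_z^{i(\tilde c)}$ added to coordinate $j(\tilde c)$.

**Truthful play.** The symbols $b$ induce a run of the verifier with one round per time step. Let $c_t$ be its control state, let $E$ be the event that it accepts, and put $T=\tau$. At time $t$, let $f_j$ have row $j$ of the tape as its nonconstant coefficients. Its constant term is the total noise added to coordinate $x_j$ through time $t$.

Call the action at time $t$ truthful if
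$$(m',m'',\tilde c,\tilde f)=(U_t',U_t'',c_t,f_{j(c_t)}).$$
If all earlier actions are truthful, induction on $t$ gives
$$S_t^z=\big(U_t',\ U_t''+\alpha_zc_t,\ (f_j(\alpha_z))_{j\le\ell}\big)\quad\text{for all }z.$$
All groups then pass a truthful action. Truthful play with a satisfying assignment depends only on the noises, so $J^*\ge\gamma^T$ for a satisfiable formula.

**Untruthful play.** Let $P_t$ be the set of groups that pass at time $t$. At the first untruthful action there are three cases.

- If $m'\ne U_t'$, no group passes.
- If $(m'',\tilde c)\ne(U_t'',c_t)$, at most one group passes, since two distinct affine functions of $\alpha_z$ agree at no more than one point.
- Otherwise $\tilde f\ne f_{j(c_t)}$, and at most $k-1$ groups pass.

In every case $|P_t|\le k-1$.

At any time $t+1$, the first state component equals $U_{t+1}'$ for groups in $P_t$, and $U_{t+1}'+\alpha_z$ for the others. The $\alpha_z$ are distinct and nonzero. Hence either $P_{t+1}\subseteq P_t$ or $|P_{t+1}|\le1$. Since $k\ge2$, the bound $|P_t|\le k-1$ persists.

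Outside $E$, no reward is paid before the first untruthful action. So (C.1) holds, and with it the inequality in Lemma C.1(ii). The simulation of Section C.2 now turns a planner with exponent $c<k-1$ into a satisfiability algorithm with running time $2^{cn/(k-1)}\operatorname{poly}(n)$. This contradicts SETH. ∎

The lower bound did not use uniformity. It holds for any efficiently samplable noise law on this state space.

## E Proof of Theorem 4

We use two published results. Every language in EXP has a public-coin interactive proof whose verifier uses polynomial space and exponential time (Fortnow and Lund, 1993). Every language in PSPACE has one whose verifier uses polynomial time (Shamir, 1992). Sequential repetition with a majority vote preserves these resource bounds. So on inputs of length $n$, we may assume acceptance probability at least $2/3$ for members and at most $2^{-n}$ for nonmembers.

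Fix an input. Put the machine's internal state and head positions into $\mathcal C$. This gives a verifier as in Section C.1, with $|\mathcal C|=\operatorname{poly}(n)$ and with $k=\operatorname{poly}(n)$ cells, where we may take $k\ge n$.

Apply Lemma C.1 with $\ell=1$, $K=\lceil k^{1/\delta}\rceil$ and $H=4T$. The tables of the CMDP can be written in polynomial time. The number $H$ has polynomially many bits in the EXP case and polynomial size in the PSPACE case.

For a member, $J^*\ge(3/4)(2/3)=1/2$. For a nonmember and large $n$,
$$J^*\le\frac{k-1}{K}+2^{-n}\le\frac kK\le K^{\delta-1}.$$
For the last assertion, apply this with $\delta/2$ in place of $\delta$, and use $\mathrm P\ne\mathrm{EXP}$. ∎

## F Proof of Theorem 5

**(a)** Use exactly optimal policies $\pi_G$, and let $\pi_\emptyset$ play a fixed action. If $m=K-1$, take $G=[K]$. Otherwise put $\lambda=\min\{1,\eta(K-1)/(K-1-m)\}$. With probability $\lambda$, draw $G$ uniformly among the sets of size $m+1$ containing the individual's group $z$. With the remaining probability, draw it uniformly among all sets of size $m$.

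The set $G$ is a function of $(Z,\xi)$ and need not be stored. The last transition reveals the current noise. So the register only has to hold the states of the worlds in $G\setminus\{z\}$, of which there are at most $m$.

For $m=K-1$ the policy is exactly fair and optimal. For smaller $m$, the arguments of Section B give unfairness at most $\lambda(K-1-m)/(K-1)\le\eta$, and value at least
$$\big(\lambda+(1-\lambda)m/K\big)J^*=\rho_m(\eta)J^*.$$

**(b)** Take equal group probabilities and $\mathcal A=\{0,1\}^K$. A state consists of a clock stopped at $2\ell$, a string in $\{0,1\}^\ell$, a failure flag, and $K$ noise coordinates. The maps $\mu_0$ and $\mu$ set the noise coordinates to zero, and $U_t$ adds a uniform element of $\{0,1\}^K$ to them. All other components start at zero. Thus $N=(2\ell+1)2^{\ell+K+1}$. Group $z$ evolves as follows.

- For $t<\ell$, it copies $U_t(z)$ into position $t$ of its string. Call the completed string $x^z$.
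- For $\ell\le t<2\ell$, it permanently raises its flag if $A_t(z)\ne x^z_{t-\ell}$.
- From time $2\ell$ on, it earns reward 1 if its flag is down. All other rewards are zero.

Take $H=\ell^2$. The policy that remembers and recites all $K$ strings is exactly fair, so $J^*\ge\gamma^{2\ell}\to1$.

Let $W$ be the set of groups whose strings are recited correctly. Consider a policy with $B$ bits, running in world $z$. Condition on $\xi$, $x^z$ and $(U_t)_{t\ge\ell}$. The other strings remain independent and uniform. The actions $A_\ell,\dots,A_{2\ell-1}$ are now determined by $(M_{\ell-1},U_{\ell-1},A_{\ell-1})$, so they take at most $2^{B+2K}$ values.

For a fixed set of $m+1$ groups other than $z$, each action sequence is correct for just one of the $2^{(m+1)\ell}$ values of their strings. A union bound over these sets gives
$$\mathbb P_z\big(|W\setminus\{z\}|\ge m+1\big)\le\beta:=2^{B+3K-(m+1)\ell}. \tag{F.1}$$
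If $B\le(m+1-\delta)\log_2N$, then $\beta\to0$.

Let $\theta=\mathbb P_1(|W|=m+1)$. By (F.1), $\mathbb P_1(|W|\ge m+2)\le\beta$. Hence (2) gives
$$KJ(\pi)\le\sum_z\mathbb P_z(z\in W)\le m+\theta+K\beta+(K-1)\eta.$$

To bound $\theta$, let $F_z=\{|W|=m+1,\ z\notin W\}$. By (F.1), $\mathbb P_z(F_z)\le\beta$ for all $z$. So $\mathbb P_1(F_z)\le\beta+\eta$ for $z\ne1$, and
$$(K-1-m)\,\theta=\sum_z\mathbb P_1(F_z)\le K\beta+(K-1)\eta.$$
Combining the last two displays yields
$$J(\pi)\le\frac mK+\eta\,\frac{(K-1)(K-m)}{K(K-1-m)}+2\beta.$$
Since also $J(\pi)\le1$, the claim follows. ∎

## G Proof of Proposition 2

For large $N$, choose distinct primes $n_1,\dots,n_K\in[N/2,N]$. Take $\mathcal S=\{0,\dots,N-1\}$, equal group probabilities, zero noise, $S_0=0$ and $\mu(s,a,z)=(s+1)\bmod n_z$. By the Chinese remainder theorem, the augmented state runs through a cycle $x_0,\dots,x_{D-1}$ of length $D=\prod_zn_z\ge(N/2)^K$, with $x_0=0$.

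Let action 1 pay $\mathbf 1\{s=0\}$, and let action 0 pay $1-1/K$. The best augmented reward at $x$ is
$$g(x)=1-\frac1K+\frac1K\mathbf 1\{x=x_0\}.$$

Let $\mathcal L$ be the Bellman optimality operator on action-value functions. The class contains 0, so it contains every $\mathcal L^j0$. Actions do not affect transitions, so for $j\ge1$,
$$(\mathcal L^{j+1}0-\mathcal L^j0)(x_i,a)=\gamma^jg(x_{(i+j)\bmod D}).$$
The span of the features therefore contains all $D$ cyclic shifts of $g$. Up to order, these are the rows of the positive definite matrix $(1-1/K)\mathbf 1\mathbf 1^\top+K^{-1}\mathrm{Id}$. They are linearly independent, so $d\ge D$. ∎
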